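# Admissibility of the unified intervals in the signal plus background model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unified intervals of Feldman and Cousins are the standard frequentist summary of a search for a small signal. We show that they are inadmissible. Let $X$ be Poisson with mean $b+\theta$, where the background $b$ is known and $\theta\ge 0$. For every $b>0$ and every confidence level, another confidence procedure has smaller expected length at every $\theta$. This remains true after the overcoverage due to discreteness is removed by randomization. The randomized unified procedure is admissible if and only if $b=0$. Admissible procedures with exact coverage are given for every $b$. One of them, admissible for length on the square root scale, orders the counts by their conditional probability given the observed bound on the background. For a nonnegative normal mean, nonrandomized intervals that dominate the unified intervals are constructed. For unbinned data, the individual likelihood ratio tests are inadmissible, including the usual test for the existence of a signal.

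## 1. Introduction

A search for a rare process often ends with a count $X=B+S$. The background $B$ is Poisson with known mean $b$, and the signal $S$ is an independent Poisson variable with unknown mean $\theta\ge0$. In particle physics the result is commonly reported by the unified method of Feldman and Cousins [9]. For each $\theta$, the possible counts are ranked by the ratio of their probability to their probability under the maximum likelihood estimator (MLE) $\hat\theta=\max(0,n-b)$. Counts are accepted in that order until the confidence level is reached, and the acceptance regions are inverted.

The method has been debated since it appeared; see Mandelkern [14] and, for a recent criticism, Evans and Zheng [7]. The best known complaint is that background is rewarded. When no events are seen, the 90% upper limit is 2.44 for $b=0$ but 1.08 for $b=3$. Roe and Woodroofe [16] responded by conditioning on $B\le n$ when $X=n$. Their construction does not guarantee unconditional coverage; see Cousins [5].

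Decision theory was then used to judge conditioning. It gives admissible answers in problems of testing and point estimation (Woodroofe and Wang [22], Zhang and Woodroofe [24]). Zhang [23] proved that it gives an admissible estimator of the probability that a signal event occurred. He also proved that the MLE of this probability is inadmissible for $b\ge1$, because $\max(b,n)^n$ is not a moment sequence on $[b,\infty)$. The competing intervals were compared there only numerically.

The intervals are what experiments report, and to our knowledge their admissibility has not been decided. Pratt [15] showed that expected length, averaged over a prior, is minimized by ranking outcomes by the ratio of the likelihood to the marginal density. The orderings of Sterne [20] and of Crow and Gardner [6] correspond to uniform priors. Joshi [11] proved that the usual interval for an unrestricted normal mean is admissible. Evans, Hansen and Stark [8] studied minimax expected length for restricted means. In point estimation, the MLE of a nonnegative normal mean is inadmissible by Sacks [17], and Shao and Strawderman [18] constructed improvements.

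Section 2 decides the question for counts. The unified procedure is inadmissible for every $b>0$, and its exact version is admissible for $b=0$. The reduction to a moment problem follows the idea of [23]. The new difficulty is that a procedure at one confidence level does not reveal the moments. It reveals only relations among some of them, and a uniqueness theorem for analytic functions is needed to finish. Section 2 also gives admissible procedures for all $b$. Section 3 shows that these procedures do not reward a large background, and it constructs an improvement in the normal model. Section 4 treats unbinned data, where inadmissibility holds in a stronger sense.

## 2. (In)admissibility

We index the model by the mean of $X$, writing $\mu\ge b$ for the true mean and $\lambda\ge b$ for a candidate value. Let $f_\lambda(n)=e^{-\lambda}\lambda^n/n!$ and $F_\lambda(n)=\sum_{k\le n}f_\lambda(k)$. Fix $0<\alpha<1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define $z$ by $\Phi(z)=1-\alpha/2$. The letter $C$ denotes positive constants that may change from line to line.

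A *confidence procedure* is a measurable function $0\le a(\lambda,n)\le1$, the probability of including $\lambda$ when $X=n$, such that

$$\sum_n a(\lambda,n)f_\lambda(n)\ge1-\alpha\qquad\text{for all }\lambda\ge b. \tag{1}$$

Its risk is the expected size

$$R(a,\mu)=\sum_n f_\mu(n)\int_b^\infty a(\lambda,n)v(\lambda)\,d\lambda .$$

The function $v$ is positive and continuous on $(b,\infty)$, integrable near $b$, and of at most polynomial growth. Ordinary length is $v=1$, and length on the square root scale is $v=\lambda^{-1/2}$. A procedure is *admissible* if no confidence procedure has risk at most as large for all $\mu\ge b$ and smaller for some $\mu$.

Call a positive sequence $m$ *regular* if $n!\,m(n)$ is log-convex and $m(n+1)/m(n)=1+O(1/n)$. Put $q_\lambda=f_\lambda/m$, and let $c_\lambda$ be the value of $q_\lambda$ for which

$$P_\lambda[q_\lambda(X)>c_\lambda]<1-\alpha\le P_\lambda[q_\lambda(X)\ge c_\lambda].$$

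Let $\bar a_m$ be the indicator of $q_\lambda(n)\ge c_\lambda$. Its *exact version* $a_m$ randomizes on $\{q_\lambda=c_\lambda\}$ so that equality holds in (1), as in Stevens [21]. The unified method uses

$$m^*(n)=\sup_{\mu\ge b}f_\mu(n)=f_{\max(b,n)}(n).$$

This sequence is regular, since $n!\,m^*(n)$ is a supremum of log-linear sequences and $m^*(n+1)/m^*(n)=(1+1/n)^n/e$ for $n>b$.

**Lemma 1.** *Let $m$ be regular and write $y=(n-\lambda)/\sqrt\lambda$. The following hold as $\lambda\to\infty$.*

(i) *The sets $\{q_\lambda>c_\lambda\}$ and $\{q_\lambda\ge c_\lambda\}$ are intervals of integers with endpoints $\lambda\pm z\sqrt\lambda+O(1)$. Also $\sqrt\lambda\,m(\lfloor\lambda\rfloor)c_\lambda\to\phi(z)$.*

(ii) *For $|y|\le2z$,*
$$\log\frac{c_\lambda}{q_\lambda(n)}=\frac{y^2-z^2}{2}+O(\lambda^{-1/2}),\qquad \log\frac{q_\lambda(n+1)}{q_\lambda(n)}=-\frac{y}{\sqrt\lambda}+O(\lambda^{-1}).$$
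*For $|y|\ge2z$, $\log[c_\lambda/q_\lambda(n)]\ge|y|/C$.*

(iii) *Fix $\eta>0$. If $\lambda$ is large and $2z\sqrt\lambda$ is at distance at least $\eta$ from the integers, then $P_\lambda[q_\lambda(X)\ge c_\lambda]\ge1-\alpha+\eta/(C\sqrt\lambda)$.*

*Proof.* For bounded $y$, Stirling's formula gives

$$f_\lambda(n)=\frac{\phi(y)}{\sqrt\lambda}\Big[1+\frac{y^3-3y}{6\sqrt\lambda}+O(\lambda^{-1})\Big], \tag{2}$$

and regularity gives $m(n)=m(\lfloor\lambda\rfloor)[1+O(\lambda^{-1/2})]$. The sequence $q_\lambda$ is log-concave. Therefore, for $s$ near $z$, its upper level sets at height $\phi(s)/[\sqrt\lambda\,m(\lfloor\lambda\rfloor)]$ are intervals with endpoints $\lambda\pm s\sqrt\lambda+O(1)$. Their probability is $2\Phi(s)-1+O(\lambda^{-1/2})$. So the height $c_\lambda$ corresponds to $s=z+O(\lambda^{-1/2})$. This proves (i) and the first formula in (ii).

The second formula follows from $q_\lambda(n+1)/q_\lambda(n)=\lambda m(n)/[(n+1)m(n+1)]$. By log-concavity, $\log q_\lambda$ then falls by at least $z/(2\sqrt\lambda)$ per step beyond the endpoints. This completes (ii).

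Let $N_\lambda$ be the number of points in $\{q_\lambda\ge c_\lambda\}$, and sum (2) over them. The range of $y$ is symmetric up to $O(\lambda^{-1/2})$. Hence the odd term, the asymmetry and the error of the midpoint rule each contribute $O(\lambda^{-1})$, and

$$P_\lambda[q_\lambda(X)\ge c_\lambda]-(1-\alpha)=\phi(z)\frac{N_\lambda-2z\sqrt\lambda}{\sqrt\lambda}+O(\lambda^{-1}).$$

The left side is nonnegative and $N_\lambda$ is an integer, so (iii) follows. □

The next lemma is a classical extension of Carlson's theorem.

**Lemma 2.** *Let $H$ be analytic on $\operatorname{Re}\zeta\ge1$, with $|H(\zeta)|\le C\exp(C\operatorname{Re}\zeta+2|\operatorname{Im}\zeta|)$. If $H$ vanishes on a set of positive integers of density one, then $H\equiv0$.*

*Proof.* Otherwise apply Carleman's formula ([3], Section 1.2) to $H_1(\zeta)=H(1+\zeta)$. Its zeros at positive integers $k$ satisfy

$$\sum_{k<r}\Big(\frac1k-\frac{k}{r^2}\Big)\le\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|H_1(re^{it})|\cos t\,dt+\frac1{2\pi}\int_1^r\Big(\frac1{t^2}-\frac1{r^2}\Big)\log|H_1(it)H_1(-it)|\,dt+O(1).$$

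The left side is $(1+o(1))\log r$. The right side is at most $(2/\pi)\log r+O(1)$, a contradiction. □

*Inadmissibility of the unified procedure.* The usual procedure $\bar a_{m^*}$ overcovers, so randomization improves it trivially. The theorem below does not rest on that fact: each version is dominated within its own class.

**Theorem 1.** *Let $b>0$, and let $a$ be either $a_{m^*}$ or $\bar a_{m^*}$. For every $\alpha$ and $v$, there is a confidence procedure $a'$, differing from $a$ for only finitely many $n$, such that*
$$R(a',\mu)<R(a,\mu)\qquad\text{for all }\mu\ge b.$$
*In the first case $a'$ has exact coverage. In the second case $a'$ is nonrandomized.*

*Proof.* Suppose that there is no such $a'$.

*Step 1: exchanges.* In the exact case, let $E$ be a bounded set of positive measure on which $a(\lambda,n)$ and $1-a(\lambda,n')$ are bounded away from zero. For $\lambda\in E$ and small $t>0$, subtract $t/f_\lambda(n)$ from $a(\lambda,n)$ and add $t/f_\lambda(n')$ to $a(\lambda,n')$. Coverage is unchanged. The risk changes by $te^{-\mu}p(\mu)$, where

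$$p(\mu)=\int_E\Big[\frac{\mu^{n'}}{n'!\,f_\lambda(n')}-\frac{\mu^n}{n!\,f_\lambda(n)}\Big]v(\lambda)\,d\lambda .$$

In the nonrandomized case, suppose that for all $\lambda$ in a set of positive measure an accepted count $n$ can be replaced by a finite set $A$ of rejected counts without violating (1). Do this on a subset over which $v$ has integral $t$. The risk changes by $te^{-\mu}p(\mu)$, where now

$$p(\mu)=\sum_{n'\in A}\frac{\mu^{n'}}{n'!}-\frac{\mu^n}{n!}.$$

In either case, let $\mathcal K$ be the convex cone generated by these polynomials. Finitely many small exchanges can be made together, using disjoint sets of $\lambda$ in the nonrandomized case. So no member of $\mathcal K$ is negative throughout $[b,\infty)$.

Let $L$ be a linear functional that is nonnegative on $\mathcal K$, and put $w(n)=L(\mu^n)/n!$. In the exact case,

$$\frac{w(n)}{f_\lambda(n)}\le\frac{w(n')}{f_\lambda(n')}\quad\text{for almost every }\lambda\text{ with }a(\lambda,n)>0,\ a(\lambda,n')<1. \tag{3}$$

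In the nonrandomized case,

$$w(n)\le\sum_{n'\in A}w(n')\quad\text{for every permitted replacement.} \tag{4}$$

If $L$ is defined only in degree at most $N$, these inequalities hold for counts up to $N$.

*Step 2: a moment sequence.* This step is a polynomial form of Stein's separation argument [19]. Among polynomials of degree at most $N$, separate $\mathcal K$ from the cone of polynomials negative on $[b,\infty)$. This gives a nonzero functional $L_N$ that is nonnegative on $\mathcal K$ and on all polynomials nonnegative on $[b,\infty)$. In particular $w_N\ge0$.

For large $n$ and $\lambda\in[n,n+1]$, the count $n$ is accepted. By Lemma 1 and (2), there is a fixed integer $K$ such that the $K$ counts just below the acceptance region each have probability at least $f_\lambda(n)/K$. Thus (3) or (4) gives

$$w_N(n)\le K\max_{n'<n}w_N(n'),\qquad n_0<n\le N,$$

with $n_0$ independent of $N$. We may therefore normalize so that $\max_{n\le n_0}w_N(n)=1$, and then $w_N(n)\le K^n$.

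A diagonal subsequence converges to a nonzero functional $L$ on all polynomials, with the same two positivity properties. The Riesz–Haviland theorem [10] says that a functional which is nonnegative on the polynomials nonnegative on a closed set is integration against a measure on that set. So there is a nonzero measure $\sigma$ on $[b,\infty)$ for which

$$M(\zeta)=\int\mu^\zeta\,\sigma(d\mu)\quad\text{satisfies}\quad M(n)=n!\,w(n)\le K^nn!.$$

Because $b>0$, the function $M$ is entire and positive on the real line.

Put $h(\zeta)=M(\zeta)e^\zeta\zeta^{-\zeta}$ for $\operatorname{Re}\zeta>0$. Then $h(n)=w(n)/m^*(n)$ for $n\ge b$. If $x=\operatorname{Re}\zeta\ge1$, then

$$|M(\zeta)|\le M(\lfloor x\rfloor)+M(\lceil x\rceil)\le Ce^{Cx}x^x,\qquad|\zeta^{-\zeta}|\le x^{-x}e^{\pi|\operatorname{Im}\zeta|/2}. \tag{5}$$

For $0<\eta<1/4$, let $\Lambda_i=\{\lambda:i+\eta\le2z\sqrt\lambda\le i+1-\eta\}$. Under either map $\lambda\mapsto\lambda\pm z\sqrt\lambda$, the images of the $\Lambda_i$ are intervals whose lengths tend to infinity and whose union has density $1-2\eta$.

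*Step 3: the exact case.* Let $i$ be large, let $\lambda\in\Lambda_i$, and put $J(\lambda)=\{n:q_\lambda(n)=c_\lambda\}$. By Lemma 1, $J(\lambda)$ has one or two points, and

$$P_\lambda[q_\lambda(X)>c_\lambda]<1-\alpha<P_\lambda[q_\lambda(X)\ge c_\lambda]. \tag{6}$$

Both inequalities are strict. Hence $J(\lambda')\subset J(\lambda)$ for $\lambda'$ near $\lambda$, and $c_\lambda$ is continuous on $\Lambda_i$.

Suppose $J(\lambda)=\{n,n'\}$ with $n<n'$. The ratio $q_{\lambda'}(n')/q_{\lambda'}(n)$ increases strictly in $\lambda'$. By (6), $a(\lambda',n)>0$ and $a(\lambda',n')<1$ for $\lambda'$ slightly below $\lambda$. The roles are reversed for $\lambda'$ slightly above $\lambda$. Taking limits in (3) from both sides gives $w(n)/f_\lambda(n)=w(n')/f_\lambda(n')$. The same equality holds for $m^*$, so $h(n)=h(n')$.

Thus $h$ takes a single value on $J(\lambda)$. That value is locally constant in $\lambda$, hence constant on $\Lambda_i$. Now let $n$ lie in the image of $\Lambda_i$ under $\lambda\mapsto\lambda-z\sqrt\lambda$, at distance at least $C$ from its ends. By Lemma 1(i), $q_\lambda(n)-c_\lambda$ changes sign on $\Lambda_i$, so $n\in J(\lambda)$ for some $\lambda\in\Lambda_i$. Therefore $h(n+1)=h(n)$ on a set of lower density at least $1-2\eta$. As $\eta$ is arbitrary, this set has density one.

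By (5) and Lemma 2, $h(\zeta+1)=h(\zeta)$ identically. That is,

$$x^x=\frac{(x+1)^{x+1}M(x)}{e\,M(x+1)},\qquad x>0.$$

The right side is analytic at $0$, while the derivative of the left side tends to $-\infty$ there. This is a contradiction.

*Step 4: the nonrandomized case.* Fix an integer $k$ exceeding twice the $O(1)$ bound in Lemma 1(i). Let $i$ be large, and suppose $n+k/2=\lambda-z\sqrt\lambda$ for some $\lambda$ interior to $\Lambda_i$. Near this $\lambda$, the count $n+k$ is accepted and $n$ is rejected. Their probabilities differ by $O(1/\lambda)$, so Lemma 1(iii) permits replacing $n+k$ by $n$. Then (4) gives $w(n+k)\le w(n)$.

The same argument at the upper endpoint gives the reverse inequality. Both inequalities hold on a set of lower density at least $1-4\eta$. Hence $w(n+k)=w(n)$ on a set of density one. By (5), Lemma 2 applies to

$$\big[M(\zeta+k)-(\zeta+1)\cdots(\zeta+k)M(\zeta)\big]e^\zeta\zeta^{-\zeta}.$$

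So the entire function in brackets vanishes identically. At $\zeta=-1$ this says $M(k-1)=0$, a contradiction. □

*Admissible orderings.* Now replace the maximized likelihood by an integrated likelihood

$$m(n)=\int f_\mu(n)\,\pi(d\mu), \tag{7}$$

where $\pi$ is a measure on $[b,\infty)$. Then $n!\,m(n)$ is automatically log-convex. The priors of interest have infinite Bayes risk, so Pratt's result does not give admissibility. We use a limiting argument of the type introduced by Blyth [2].

**Theorem 2.** *Suppose that the sequence (7) is finite and regular, and that $v(\lambda)m(\lfloor\lambda\rfloor)=O(\lambda^{-1/2})$ as $\lambda\to\infty$. Then $a_m$ is admissible.*

*Proof.* *Step 1: approximating priors.* Write $E(\cdot|n)$ for posterior expectation under $\pi$. For each fixed integer $k$, as $n\to\infty$,

$$E(\mu^k|n)=\frac{(n+k)!\,m(n+k)}{n!\,m(n)}=n^k[1+O(1/n)].$$

Hence $\operatorname{Var}(\mu|n)=O(n)$ and $\operatorname{Var}(\mu^{-2}|n)=O(n^{-5})$. For $0<\epsilon\le1$, put $g(\mu)=(1+\epsilon\mu)^{-2}$ and $G(n)=E(g|n)$. Then $\sum_nG(n)<\infty$, and

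$$G(n+1)-G(n)=\operatorname{Cov}(\mu,g|n)/E(\mu|n).$$

The function $g$ is Lipschitz in $\mu$ with constant $2\epsilon$, and Lipschitz in $\mu^{-2}$ with constant $\epsilon^{-2}$. The Jensen and Cauchy–Schwarz inequalities now give, with $C$ independent of $\epsilon$,

$$G(n)\ge C^{-1}(1+\epsilon n)^{-2},\qquad|G(n+1)-G(n)|\le C\epsilon(1+\epsilon n)^{-3}. \tag{8}$$

*Step 2: the basic inequality.* Except for countably many $\lambda$, there is just one count $j=j(\lambda)$ with $q_\lambda(j)=c_\lambda$. Define

$$\xi(\lambda,n)=\Big|\frac{c_\lambda}{q_\lambda(n)}-1\Big|,\qquad\omega(d\lambda,n)=\frac{v(\lambda)}{c_\lambda}f_\lambda(n)\,d\lambda .$$

By Lemma 1(i) and the growth assumption, $v/c_\lambda$ is bounded for large $\lambda$. On bounded sets $c_\lambda$ is bounded away from zero, since $\alpha\le c_\lambda\sum_{n\le N}m(n)+P_\lambda[X>N]$ for every $N$. Thus $\int G\,d\omega<\infty$. This integral bounds the risk of $a_m$ integrated against $g\pi$, which equals $\int a_m(c_\lambda/q_\lambda)G\,d\omega$.

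Suppose $R(a',\mu)\le R(a_m,\mu)$ for all $\mu$, and put $\Delta=a'-a_m$. Note that $\Delta\cdot(c_\lambda/q_\lambda-1)=|\Delta|\xi$. Integrating the risk difference against $g\pi$ gives

$$\int|\Delta|\xi G\,d\omega+\int\Delta G\,d\omega\le0.$$

In particular, the first integral is finite. Condition (1) gives $\sum_n\Delta(\lambda,n)f_\lambda(n)\ge0$, and therefore

$$\int|\Delta|\xi G\,d\omega\le\int|\Delta|\,|G(n)-G(j(\lambda))|\,d\omega. \tag{9}$$

*Step 3: few counts are nearly tied with $j$.* Let $T$ run over the powers of two starting from a large $T_0$. Put $B_T=\{(\lambda,n):T\le\lambda<2T,\ n\ne j(\lambda)\}$. We claim that

$$\omega(B_T\cap\{|y|\le2z,\ \xi\le\tau\})\le C\tau T,\qquad\tau>0. \tag{10}$$

Since $\omega(B_T)\le CT$, only small $\tau$ need be considered. By Lemma 1(ii), $n$ must then be within $C(1+\tau\sqrt T)$ of $\lambda\pm z\sqrt\lambda$. Each such count has probability $O(T^{-1/2})$. This proves (10) for $\tau\ge\tau_1T^{-1/2}$, for any fixed $\tau_1>0$.

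Now let $\tau<\tau_1T^{-1/2}$ with $\tau_1$ small. The increment formula in Lemma 1(ii) forces $n$ and $j$ to be near opposite endpoints, each within distance $C$. There are $O(T)$ such pairs $(n,j)$. For each pair, $q_\lambda(j)/q_\lambda(n)$ is a constant times $\lambda^{j-n}$, where $|j-n|\ge\sqrt T/C$. So $\xi\le\tau$ on a set of $\lambda$ of length at most $C\tau\sqrt T$. The total mass is at most $CT\cdot\tau\sqrt T\cdot T^{-1/2}$, which proves (10).

*Step 4: passage to the limit.* Put $Y=1+|y|$, and set

$$I_T=\int_{B_T}|\Delta|\xi Y^{-2}d\omega,\qquad I_0=\int_{\lambda<T_0}|\Delta|\xi(1+n)^{-2}d\omega.$$

On $B_T$ we have $C^{-1}Y^{-2}\le(1+\epsilon n)/(1+\epsilon T)\le CY$. So (8) yields

$$G(n)\ge\frac{1}{CY^2(1+\epsilon T)^2},\qquad|G(n)-G(j)|\le\frac{C\epsilon\sqrt T\,Y^7}{(1+\epsilon T)^3}.$$

For $|y|\ge2z$, Lemma 1(ii) gives $Y^7\le C\xi Y^{-2}$. For $|y|\le2z$, split according as $\xi\le\tau$ or $\xi>\tau$, apply (10), and minimize over $\tau$. The result is

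$$\int_{B_T}|\Delta|Y^7d\omega\le C\big(\sqrt{TI_T}+I_T\big).$$

Insert these bounds in (9). The range $\lambda<T_0$ contributes $O(\epsilon)$ on the right. The terms linear in $I_T$ can be absorbed on the left for small $\epsilon$, because $\epsilon\sqrt T/(1+\epsilon T)\le\sqrt\epsilon$. Hence

$$I_0+\sum_T\frac{I_T}{(1+\epsilon T)^2}\le C\epsilon+C\sum_T\frac{\epsilon T}{(1+\epsilon T)^3}\sqrt{I_T}. \tag{11}$$

Since $\sum_T(\epsilon T)^2(1+\epsilon T)^{-4}\le C$, the Cauchy–Schwarz inequality shows that the left side of (11) is bounded as $\epsilon\to0$. Thus $\sum_TI_T<\infty$, and $I_T\to0$. The weights $\epsilon T(1+\epsilon T)^{-3}$ have bounded sum, and each tends to zero with $\epsilon$. So the right side of (11) tends to zero, and $I_0$ and all $I_T$ vanish.

For almost every $\lambda$, it follows that $\Delta(\lambda,n)=0$ when $n\ne j(\lambda)$. Then (1) gives $\Delta(\lambda,j)\ge0$. Therefore $R(a',\mu)\ge R(a_m,\mu)$ for all $\mu$. □

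**Corollary 1.** *Under expected length, the exact unified procedure is admissible if and only if $b=0$.*

*Proof.* Theorem 1 covers $b>0$. A variable $V$ with the Landau distribution [12] satisfies $Ee^{-xV}=x^x$ for $x\ge0$. Let $\sigma$ be the law of $e^{-V-1}$, and let $\pi(d\mu)=e^\mu\sigma(d\mu)$. Then (7) equals $n^ne^{-n}/n!$. This is $m^*(n)$ for $b=0$, and it is $O(n^{-1/2})$. Theorem 2 applies with $v=1$. □

The link between the Landau and Poisson laws used here appears in Letac [13]. Mixture representations of maximized likelihoods were studied by Barron, Roos and Watanabe [1].

**Corollary 2.** *Let $b\ge0$.*

(i) *The exact procedure that ranks the counts by*
$$P_\lambda[X=n\mid B\le n]=f_\lambda(n)/F_b(n)$$
*is admissible under expected length on the square root scale.*

(ii) *The exact procedure that ranks the counts by $f_\lambda(n)\big/\int_b^\infty f_\mu(n)\mu^{-1/2}d\mu$ is admissible under ordinary expected length.*

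*Proof.* In (i), $\pi$ is uniform on $[b,\infty)$ and $m=F_b$. In (ii), $m(n)=\Gamma(n+\frac12)/n!+O(b^n/n!)$. Both sequences are regular and satisfy the growth condition of Theorem 2. □

In (i) the bound on the background is used only to rank the counts. Coverage is computed unconditionally and is exact.

## 3. Large backgrounds

*Low counts.* The procedures of Corollary 2 also address the complaint that led to conditioning. Write $\lambda=b+\theta$, and let $z_1=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Fix the observed count $n$ and $\alpha<1/2$, and let $b\to\infty$. The unified procedure eventually includes any fixed $\theta<z_1^2/2$ and excludes any fixed $\theta>z_1^2/2$. Both procedures of Corollary 2 eventually include all $\theta<\frac12\log b-C$ and exclude all $\theta>\frac12\log b+C$.*

*Proof.* Let $Z$ be standard normal. For the unified ordering and fixed $\theta$, the law of $q_\lambda(X)$ under $P_\lambda$ tends to that of $\exp[-\max(Z,0)^2/2]$. Hence $c_\lambda\to\exp(-z_1^2/2)$, while $q_\lambda(n)=(1+\theta/b)^ne^{-\theta}\to e^{-\theta}$.

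For $m=F_b$ we have $q_\lambda(n)=(1+\theta/b)^ne^{-\theta}f_b(n)/F_b(n)$, and the last ratio tends to one. Uniformly in $\theta\le b^{1/4}$, the law of $\sqrt b\,q_\lambda(X)$ tends to that of $\phi(Z)/\Phi(Z)$. So $c_\lambda$ has exact order $b^{-1/2}$, which gives the claim in this range. For $\theta>b^{1/4}$, the inequality $q_\lambda\ge f_\lambda$ gives $c_\lambda\ge1/(C\sqrt\lambda)>q_\lambda(n)$.

For the weight in Corollary 2(ii), $\sqrt b\,m(k)/F_b(k)$ is the mean of $(b/\mu)^{1/2}$ under the uniform-prior posterior given $k$. It is therefore at most one. The posterior mean of $\mu$ is $(k+1)F_b(k+1)/F_b(k)$, which increases in $k$ and is $b(1+o(1))$ at $k=\lfloor b+C\sqrt b\rfloor$. By Jensen's inequality, $\sqrt b\,m(k)/F_b(k)\to1$ uniformly in $k\le b+C\sqrt b$. The preceding argument now applies to $\sqrt b\,m$. □

At 90% confidence the unified cutoff tends to about 0.82. The admissible limits instead become weaker as the background becomes large.

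*The normal model.* On the scale $\sqrt b$ the model becomes $X\sim N(\theta,1)$ with $\theta\ge0$, which is the other basic example in [9]. Here the unified intervals have exact coverage without randomization, and the acceptance region is $[\theta-z,\theta+z]$ for $\theta\ge z$.

**Theorem 4.** *Let $\theta_1\ge z$. Suppose a confidence procedure for a nonnegative normal mean has acceptance region $[\theta-z,\theta+z]$ for all $\theta\ge\theta_1$. Then these regions can be moved, for $\theta$ in a compact subset of $[\theta_1,\infty)$, so that coverage is unchanged, both acceptance limits remain strictly increasing on $[\theta_1,\infty)$, and expected length is strictly smaller at every true mean $\mu\ge0$. In particular, the unified intervals are dominated by nonrandomized intervals with exact coverage.*

*Proof.* Let $s$ be smooth with compact support in $[\theta_1,\infty)$. Move the upper acceptance limit to $\theta+z+\epsilon s(\theta)$, and choose the lower limit to preserve coverage. It moves by $\epsilon s(\theta)+O(\epsilon^2)$, and both limits are increasing for small $\epsilon$. Expected length is the integral over $\theta$ of the probability of accepting $\theta$. So, uniformly for bounded $\mu$, it changes by $\epsilon Ds(\mu)+O(\epsilon^2)$, where

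$$Ds(\mu)=(\phi*s)(\mu-z)-(\phi*s)(\mu+z).$$

Let $\psi$ be a smooth probability density supported in $[-1,1]$. Put $\psi_t=\psi(\cdot-t)$ and $\Psi=\phi*\psi$. Since $\phi(x+z)=e^{-2zx}\phi(x-z)$,

$$D\psi_t(\mu)\ge(1-e^{-2z})\Psi(\mu-t-z),\qquad\mu\ge t+2. \tag{12}$$

Thus $s=-\psi_{-2}$ would help at every $\mu\ge0$, but its support is not allowed. We imitate it by a Taylor polynomial. Put $t_1=\theta_1+1$, $\ell=t_1+2$ and $t_2=t_1+2\ell+2$, and take

$$s=-S_K-\kappa\psi_{t_2},\qquad S_K=\sum_{k=0}^K\frac{\ell^k}{k!}\psi_{t_1}^{(k)}.$$

Let $W(\mu)=\Psi(\mu-t_2-z)$. For small fixed $\kappa>0$,

$$D\psi_{-2}+\kappa D\psi_{t_2}\ge W/C\quad\text{on }[0,\infty).$$

This follows from compactness on $[0,t_2+2]$ and from (12) beyond it.

The function $\Psi$ is entire. For $x\ge-z$, Cauchy's estimate gives

$$|(\phi*S_K)(x)-(\phi*\psi_{-2})(x)|\le2^{-K}\max_{|\zeta|=2\ell}|\Psi(x-t_1+\zeta)|\le C2^{-K}\Psi(x-t_2).$$

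For the last inequality, note that when $x\ge t_2$ the maximum is at most $C\phi(x-t_2+1)\le C\Psi(x-t_2)$, and the remaining range of $x$ is compact. Hence $|DS_K-D\psi_{-2}|\le C2^{-K}W$ on $[0,\infty)$. Fix $K$ so large that $Ds<0$ on $[0,\infty)$.

It remains to treat large $\mu$ uniformly in small $\epsilon$. For $\theta$ in the support of $\psi_{t_2}$, the acceptance region loses a piece to the right of $\theta$ and gains a piece to the left of $\theta-z$. The two pieces have the same $P_\theta$-probability, which is at least $\epsilon\psi_{t_2}(\theta)/C$. The likelihood ratio of $\mu$ to $\theta$ at $x$ is $\exp[(\mu-\theta)(x-\theta)-(\mu-\theta)^2/2]$. So for $\mu\ge t_2+2$, these $\theta$ reduce expected length by at least $\epsilon\phi(\mu-t_2+1)/C$.

For large $\mu$, the $\theta$ in the support of $S_K$ increase it by at most $C\epsilon\phi(\mu-t_1-z-2)$. Since $t_2-1>t_1+z+2$, the net change is negative for all $\mu\ge\mu_0$, with $\mu_0$ independent of small $\epsilon$. On $[0,\mu_0]$ it is negative for small $\epsilon$ because $Ds<0$. □

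## 4. A testing problem

Many experiments record a mark, such as an energy, for each event. The events form a Poisson process whose intensity is a positive background intensity of total mass $b$ plus $\theta$ times a signal density. Let $r$ be the ratio of the signal density to the background intensity at a mark, and let $\nu$ be the background intensity of $r$. The probability of $n$ events with ordered ratios $r_1<\dots<r_n$ is

$$e^{-b-\theta}p_r(\theta)\,\nu(dr_1)\cdots\nu(dr_n),\qquad p_r(\theta)=\prod_{i=1}^n(1+\theta r_i). \tag{13}$$

Assume that $\nu$ has no atoms and that its support contains an interval $(0,r_+)$.

The unified test of $\theta=\theta_0$ rejects when

$$Q=\frac{e^{-\theta_0}p_r(\theta_0)}{\max_{\theta\ge0}e^{-\theta}p_r(\theta)}$$

is below a critical value $c$, and accepts when $Q>c$. For $\theta_0=0$ it is the usual likelihood ratio test for the existence of a signal. We have $0<c<1$ whenever $\theta_0>0$, and also for $\theta_0=0$ if $\alpha<P_0[\hat\theta>0]$. The next theorem needs no notion of length. General complete class theory for simple null hypotheses is given by Brown and Marden [4]; the argument here is direct.

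**Theorem 5.** *Let $\theta_0\ge0$ and $0<c<1$, and let $\beta$ be the power function of the unified test. For some $\epsilon>0$ there is a test with power function*
$$\beta(\theta)+\epsilon e^{-\theta}(\theta-\theta_0)^2,\qquad\theta\ge0.$$
*It has the same size, is strictly more powerful at every alternative, and needs no additional randomization.*

*Proof.* Fix $\rho_1\in(0,r_+)$ and take $n\ge2$ large. If all $r_i$ equal $\rho$, then $\hat\theta=\max(0,n-1/\rho)$. At $\rho=1/(n-\theta_0)$ we have $Q=1$. At $\rho=\rho_1$,

$$Q\le e\Big[\frac{1+\theta_0\rho_1}{1+(\theta_0+1)\rho_1}\Big]^n<c.$$

So some intermediate $\rho$ gives $Q=c$ and $\hat\theta>\theta_0$. Near that point,

$$\frac{\partial\log Q}{\partial r_i}=-\frac{\hat\theta-\theta_0}{(1+\hat\theta r_i)(1+\theta_0r_i)},\qquad\frac{\partial\hat\theta}{\partial r_i}=\frac{(1+\hat\theta r_i)^{-2}}{\sum_kr_k^2(1+\hat\theta r_k)^{-2}}.$$

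Thus $\{Q=c\}$ is locally a smooth hypersurface, with normal $(1,\dots,1)$ at that point. It therefore contains a nearby point with $r_1<\dots<r_n$. There the two gradients are not parallel, because $(1+\theta_0r)/(1+\hat\theta r)$ is strictly monotone in $r$. So $\hat\theta$ is not constant on a small piece $\Sigma$ of the hypersurface around this point.

We claim that the polynomials $p_r$, $r\in\Sigma$, span the space $\mathcal P$ of polynomials of degree at most $n$. Their roots are simple, so $(t,r)\mapsto tp_r$, $t>0$, is a local diffeomorphism onto an open subset of $\mathcal P$. Under this map the cone over $\Sigma$ becomes the hypersurface

$$c\max_\theta e^{-\theta}p(\theta)-e^{-\theta_0}p(\theta_0)=0.$$

Its normal is the functional $p\mapsto ce^{-\hat\theta}p(\hat\theta)-e^{-\theta_0}p(\theta_0)$. Evaluations at three distinct points are linearly independent on $\mathcal P$. Since $\hat\theta$ varies, the direction of the normal varies. So the hypersurface lies in no hyperplane, which proves the claim.

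Choose $n+1$ points of $\Sigma$ whose polynomials form a basis. Near the $k$th point choose a small box $A_k$ on which $Q>c$ and a small box $A_k'$ on which $Q<c$, with all the boxes disjoint. They have positive measure. After normalization, the polynomials $\int_{A_k}p_r\,d\nu^n$ and $-\int_{A_k'}p_r\,d\nu^n$ are close to the basis vectors and their negatives. So their nonnegative combinations fill $\mathcal P$. For small $\epsilon$ there are therefore $t_k,t_k'\in[0,1]$ with

$$\sum_k\Big[t_k\int_{A_k}p_r(\theta)\,d\nu^n-t_k'\int_{A_k'}p_r(\theta)\,d\nu^n\Big]=\epsilon e^b(\theta-\theta_0)^2.$$

Reject with probability $t_k$ on $A_k$ and $1-t_k'$ on $A_k'$, and leave the test unchanged elsewhere. By (13), the power is as stated. Only the $n+1$ coefficients of $p_r$ enter, and $\nu$ has no atoms. Lyapunov's convexity theorem therefore replaces the randomization on each box by a subset of that box. □

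The boxes can be taken from a countable family. So the randomized form of the construction can be carried out measurably for all $\theta_0>0$ at once. The resulting confidence procedure has the same coverage as the unified one, and a strictly smaller probability of covering each false positive value of the signal.

## 5. Remarks

For counts, the source of inadmissibility is the truncation of the MLE at $b$. Without background, the maximized likelihood is itself an integrated likelihood, and the unified ordering is a Bayes ordering. For any $b>0$, however small, the relations found in the proof of Theorem 1 require a prior with mass arbitrarily near $\mu=0$. The model does not allow such a prior.

The theorems do not say that the improvements are large. The procedure in Theorem 1 is obtained by a separation argument, and its confidence sets need not be intervals. The procedures of Corollary 2 are randomized, and we do not claim that their sets are always intervals or that they dominate the unified procedure. Uncertain backgrounds are not treated.
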